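# Statistical Estimation with Strategic Data Sources under Unrestricted Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data market of Westenbroek, Dong, Ratliff and Sastry, in which competing buyers pay a common pool of effort-averse sources. Their main theorem asserts that the market has either no generalized Nash equilibrium or infinitely many, provided that no buyer gains from a noisier source. We determine what happens without this proviso. The dichotomy holds for all valuations, of either sign, outside an algebraic hypersurface. It holds without exception once a single buyer strictly values every source, and equilibrium effort is then unbounded whenever an equilibrium exists. The exceptional markets can be classified: up to homeomorphism, the equilibrium sets of data markets are exactly the locally compact semialgebraic sets, and two buyers realize them all. Finally, deciding whether an equilibrium exists is complete for the existential theory of the reals, even in two-buyer markets that obey the dichotomy.

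## I. Introduction

A firm that buys measurements from independent sources rarely sees how carefully they were taken. Cai, Daskalakis and Papadimitriou [3] showed that a lone buyer can nevertheless obtain any effort she wants, by comparing each report with a prediction made from the other reports. With several buyers, the same reading reaches all of them, and the choice of contracts becomes a game.

Westenbroek, Dong, Ratliff and Sastry [1] introduced this game. Buyer $k$'s interest in source $i$ is a number $\gamma_i^k$: her own benefit from an accurate reading, less the harm of her rivals receiving it too. Theorem 1 of [1] assumes that every $\gamma_i^k$ is non-negative. It asserts that there is no generalized Nash equilibrium (GNE) or there are infinitely many, and its proof separates the two cases by a spectral radius.

The sign assumption excludes much of the competition that the model describes. It fails as soon as one firm relies on a source that its rival does not use. We allow arbitrary signs and prove the following.

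1. The dichotomy holds if one buyer has positive valuations, whatever the others want. It also holds for almost every $\gamma$, with no sign condition (Theorem 1).
2. It cannot hold for every $\gamma$. The possible equilibrium sets are precisely the locally compact semialgebraic sets, up to homeomorphism. In particular, every finite number of equilibria occurs (Theorem 2).
3. Deciding existence is $\exists\mathbb R$-complete. Unless P = NP, no efficient test can take the place of the spectral one (Theorem 3).

The analysis also corrects [1]. The proof there eliminates a buyer's fixed payments and then disregards the requirement that her expected payments be non-negative. This loses equilibria in which some buyer pays some source nothing. As a result, the claimed uniqueness of the contract slopes fails. When some valuations are zero, the dichotomy itself can fail.

The closest later work is [2], which extends [1] to general effort functions and bounded effort, and [4], which studies the multiplicity caused by redistributing payments. In [4] each buyer must also keep her rivals' payments non-negative, so the game differs from that of [1], which we use. Neither paper gives a genericity, universality or hardness result.

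Several ideas come from elsewhere. Player-specific multipliers for shared constraints go back to Rosen [5], and their generic structure under arbitrary smooth perturbations is studied in [6]. Here only $\gamma$ is perturbed. Universality of Nash equilibria in finite games is due to Datta [7] and to Vigeral and Viossat [8], among others. Like Datta, we work in the tradition of Mnëv [9] and encode arithmetic one operation at a time. Existence of equilibrium in certain exchange markets was shown to be $\exists\mathbb R$-complete in [12].

Section II sets out the model and Section III proves the three theorems. Section IV gives a small market that passes from no equilibrium, to one, to a continuum. Section V lists open questions.

## II. Mathematical formulation

The model is that of [1], with a wider class of effort functions. There are sources $\mathcal S=\{1,\dots,N\}$ and buyers $\mathcal B=\{1,\dots,M\}$, with $M\ge2$. Subscripts index sources and superscripts index buyers. We write $a^+=\max\{a,0\}$.

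### A. Strategic data sources

Source $i$ exerts a hidden effort $e_i\in\mathbb R$ and sends every buyer the reading $y_i=f(x_i)+\epsilon_i$. The noises are independent, with mean zero and variances $v_i=\sigma_i^2(e_i)$. A source maximizes its expected payment minus its effort.

**Assumption 1.** Each $\sigma_i^2:\mathbb R\to(0,\infty)$ is continuously differentiable, and its derivative is an increasing bijection from $\mathbb R$ onto $(-\infty,0)$.

This includes the choice $\sigma_i(e)=\exp(-\alpha_ie)$ made in [1].

### B. Strategic data buyers

**Assumption 2** (Separable estimators). Buyer $k$'s estimator of $f$ has mean squared error $\sum_i\beta_i^kv_i$. Her prediction $\hat f^k_{-i}(x_i)$, made without $y_i$, has mean squared error $\sum_{l\ne i}\xi^k_{il}v_l$. All these coefficients are non-negative.

Let $\delta^k_j\in[0,1]$ measure the rivalry between buyers $k$ and $j$, and let $\eta^k>0$ convert money into loss. Buyer $k$'s *valuation* of source $i$ is
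$$\gamma_i^k=\frac1{\eta^k}\Big(\beta_i^k-\sum_{j\ne k}\delta_j^k\beta_i^j\Big).$$

For $\delta\in(0,1)$, call a market *$\delta$-simple* if it has two buyers with rivalry $\delta$, both estimate a constant function by unbiased linear estimators, and $\sigma_i(e)=\exp(-e)$ for all $i$.

### C. Payment contracts and equilibria

Buyer $k$ pays source $i$ the amount $c_i^k-d_i^k\big(y_i-\hat f^k_{-i}(x_i)\big)^2$. We call $d_i^k\ge0$ a *slope* and put $D_i=\sum_kd_i^k$. The expected payment is
$$P_i^k=c_i^k-d_i^k\Big(v_i+\sum_{l\ne i}\xi^k_{il}v_l\Big).\tag{1}$$

Source $i$ has an optimal effort exactly when $D_i>0$. That effort solves $(\sigma_i^2)'(e_i)=-1/D_i$. It increases continuously from $-\infty$ to $\infty$ with $D_i$, and it vanishes at
$$D_i=\theta_i:=-1/(\sigma_i^2)'(0).$$
In a $\delta$-simple market, $\theta_i=1/2$.

Given the other buyers' contracts, buyer $k$ solves
$$\min_{c^k,d^k}\ \sum_i\big(\gamma_i^kv_i+P_i^k\big)\quad\text{s.t.}\quad\sum_jP_i^j\ge e_i,\quad P_i^k\ge0,\quad d_i^k\ge0,\quad D_i>0\quad(i\in\mathcal S).\tag{2}$$
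These constraints imply $c_i^k\ge0$.

**Definition 1.** A GNE is a profile $(c,d)$ in which every buyer solves (2). We write $\mathcal E$ for the set of GNE and $\mathcal E_d$ for the set of their slope vectors.

## III. Results

### A. The dichotomy without the sign assumption

**Theorem 1.** *For every $\xi$ there is a nonzero polynomial $Q_\xi$ on $\mathbb R^{NM}$ with the following property. Suppose that either*

*(a) some buyer $k$ has $\gamma_i^k>0$ for all $i$, or*

*(b) $Q_\xi(\gamma)\ne0$.*

*Then there is no GNE, or there is a continuum of GNE with pairwise different slopes. In case (a), if a GNE exists, total effort is unbounded above on $\mathcal E$.*

The multiplicity in [1] concerns only who pays. Theorem 1 says that the incentives themselves are undetermined. We prove it after two lemmas. Put
$$C_q^k(\lambda,d)=\sum_{l\ne q}\sum_{j\ne k}\xi^j_{lq}\,\lambda_l^k\,d_l^j .$$

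**Definition 2.** A *certificate* is a pair $\lambda,d\in\mathbb R_{\ge0}^{NM}$, with all $D_i>0$, such that for all $q$ and $k$,
$$\lambda_q^kd_q^k\ge\gamma_q^k+C_q^k(\lambda,d),\quad\text{with equality if }d_q^k>0.\tag{3}$$

**Lemma 1.** *A profile $(c,d)$ is a GNE if and only if there is a certificate $(\lambda,d)$ such that, for all $i$ and $k$,*
$$\lambda_i^k\le1,\qquad P_i^k\ge0,\qquad(1-\lambda_i^k)P_i^k=0,\qquad\sum_jP_i^j=e_i^+,\qquad\lambda_i^k=0\ \text{ if }e_i<0.\tag{4}$$

*Proof.* Fix the contracts of the buyers other than $k$, and take $(P^k,v)$ as buyer $k$'s variables. The inverse $\phi_i$ of $\sigma_i^2$ is convex on an open interval, and $\phi_i'(v_i)=-D_i$. The objective in (2) is linear. The participation constraint of source $i$ becomes the convex constraint
$$\phi_i(v_i)+\sum_{j\ne k}\Big[d_i^j\Big(v_i+\sum_{l\ne i}\xi^j_{il}v_l\Big)-c_i^j\Big]-P_i^k\le0 .$$
If $\sum_{j\ne k}d_i^j>0$, the constraint $d_i^k\ge0$ is an upper bound on $v_i$, active exactly when $d_i^k=0$. Otherwise $d_i^k>0$ throughout the domain.

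Large payments make all nonlinear constraints strict, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. Let $\lambda_i^k\ge0$ be the multiplier of the participation constraint. Stationarity in $P_i^k$ says that $\lambda_i^k\le1$, with equality if $P_i^k>0$. Stationarity in $v_q$ reads
$$\gamma_q^k-\lambda_q^kd_q^k+C_q^k(\lambda,d)+\nu_q^k=0,$$
where $\nu_q^k\ge0$ vanishes if $d_q^k>0$. This is (3).

What remains is feasibility and the condition $\lambda_i^k(\sum_jP_i^j-e_i)=0$ for all $k$. If someone pays source $i$, her multiplier is 1, so $\sum_jP_i^j=e_i$. If nobody does, feasibility gives $e_i\le0$, and $e_i<0$ forces $\lambda_i=0$. Thus (4) holds. Conversely, (4) implies these remaining conditions. ∎

For $r\in\mathbb R^N_{>0}$, the *rescaling* $(\lambda_i,d_i)\mapsto(\lambda_i/r_i,\,r_id_i)$ preserves every product $\lambda_i^kd_i^j$. It therefore maps certificates to certificates.

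**Lemma 2.** *The rescaling of a certificate by $r$ satisfies (4) for some $c$ if and only if, for each $i$,*
$$r_i=\max\Big\{\max_k\lambda_i^k,\ \frac{\theta_i}{D_i}\Big\}\ \text{ when }\lambda_i\ne0,\qquad r_i\le\frac{\theta_i}{D_i}\ \text{ when }\lambda_i=0.$$
*In particular, a GNE exists if and only if a certificate exists. Each certificate yields a GNE whose total slope at source $i$ is at least $D_i\max_k\lambda_i^k$.*

*Proof.* By (1), any expected payments can be obtained by choosing $c$. So (4) can be met at source $i$ exactly when $r_i\ge\max_k\lambda_i^k$, equality holds if $r_iD_i>\theta_i$, and $\lambda_i=0$ if $r_iD_i<\theta_i$. These conditions are equivalent to the stated ones. ∎

We use three standard facts of real algebraic geometry [13, Chs. 2 and 9].

- **(S1)** Projections of semialgebraic sets are semialgebraic, and an infinite semialgebraic set contains an arc.
- **(S2)** The critical values of a polynomial map $\mathbb R^m\to\mathbb R^n$ lie in the zero set of a nonzero polynomial.
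- **(S3)** A locally compact semialgebraic set is homeomorphic to $|K|\setminus\{p\}$ for some finite simplicial complex $K$ and vertex $p$. (Triangulate its semialgebraic one-point compactification.)

*Proof of Theorem 1.* By Lemmas 1 and 2, $\mathcal E_d$ is semialgebraic. By (S1), it contains a continuum as soon as it is infinite.

**Case (a).** Say $\gamma_i^1>0$ for all $i$, and suppose a GNE exists. By Lemma 2, it suffices to find certificates in which some product $\lambda_i^kd_i^j$ is arbitrarily large. Then $D_i$ and $e_i$ are unbounded on $\mathcal E$. So is total effort, because (3) forces every $\lambda_l^1>0$, and (4) then gives every $e_l\ge0$.

Suppose first that $\gamma_q^j>0$ for some $q$ and some $j\ne1$. Take a certificate $(\lambda,d)$, and note that $\lambda_q^1,\lambda_q^j>0$. For $T\ge1$, let $\mu^1=T\lambda^1$ and $\mu^k=\lambda^k$ for $k\ne1$. Since $\gamma^1>0$,
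$$\mu_i^kd_i^k\ge\gamma_i^k+C_i^k(\mu,d)\quad\text{for all }i,k.\tag{5}$$
Define $F_i^k(z)=\big(\gamma_i^k+C_i^k(\mu,z)\big)^+/\mu_i^k$ if $\mu_i^k>0$, and $F_i^k(z)=0$ otherwise. The map $F$ is continuous and monotone. By (5) it sends the box $[0,d]$ into itself, so it has a fixed point $z$ there.

The pair $(\mu,z)$ satisfies (3) wherever $\mu_i^k>0$. Where $\mu_i^k=0$, we have $z_i^k=0$, and (5) with $z\le d$ gives $\gamma_i^k+C_i^k(\mu,z)\le0$. Also $z_i^1>0$ for all $i$. Hence $(\mu,z)$ is a certificate, and
$$\mu_q^1z_q^j\ge T\lambda_q^1\gamma_q^j/\lambda_q^j\longrightarrow\infty .$$

Suppose instead that $\gamma^j\le0$ for all $j\ne1$. Fix a source $l$ and set $\lambda_i^1=1$ for all $i$. Coordinates not mentioned below are zero.

If $\xi^1_{li}=0$ for all $i\ne l$, then $d^1=\gamma^1$ and $\lambda_l^2=T$ give a certificate with $\lambda_l^2d_l^1\to\infty$.

Otherwise, let $\tau\ge0$ be the minimum of $-\gamma_i^2/\xi^1_{li}$ over those $i\ne l$ with $\xi^1_{li}>0$, attained at $i=q$. Set
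$$d_q^2=T,\qquad d_q^1=\gamma_q^1,\qquad d_i^1=\gamma_i^1+T\xi^2_{qi}\ \ (i\ne q),\qquad\lambda_l^2=\tau/d_l^1 .$$
Buyer 1's conditions (3) hold with equality. For every other buyer, the left sides are zero and the right sides are non-positive. Their only positive slope is $d_q^2$, where the right side is $\gamma_q^2+\tau\xi^1_{lq}=0$. So this is a certificate, and $\lambda_q^1d_q^2=T$.

**Case (b).** Let $\Phi_q^k(\lambda,d)=\lambda_q^kd_q^k-C_q^k(\lambda,d)$. For $I,J,H\subseteq\mathcal S\times\mathcal B$ with $J,H$ nonempty, define
$$\Phi_{IJH}:\mathbb R^I\times\mathbb R^J\to\mathbb R^H$$
by setting $\lambda=0$ off $I$ and $d=0$ off $J$, and keeping the components of $\Phi$ in $H$. There are finitely many such maps, and they depend only on $\xi$. By (S2), there is a nonzero polynomial $Q_\xi$ such that $\gamma_H$ is a regular value of every $\Phi_{IJH}$ whenever $Q_\xi(\gamma)\ne0$.

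Take such a $\gamma$, and suppose for contradiction that $\mathcal E_d$ is finite and nonempty. Lemma 2 has three consequences.

- **(F1)** Every certificate has $\lambda_i\ne0$ for all $i$.
- **(F2)** The directions $d_i/D_i$ take finitely many values over all certificates. They are therefore constant on every connected family of certificates.
- **(F3)** The products $\lambda_i^kD_i$ are bounded over all certificates.

Fix $d\in\mathcal E_d$ with support $J$, and let $\Lambda$ be the set of $\lambda$ for which $(\lambda,d)$ is a certificate. Buyer $k$'s conditions are linear in $\lambda^k$ and involve no other multipliers. With (F3), this shows that $\Lambda=\prod_k\Lambda^k$ is a product of nonempty polytopes.

*Step 1: on $\Lambda$, every inequality (3) outside $J$ is strict, and $\Lambda$ contains a point with all coordinates positive.*

Let $\lambda\in\Lambda$ have support $I$, and let $H\supseteq J$ index its tight conditions (3). Choose one extra coordinate: either $\lambda_l^j$ with $(l,j)\notin I$, or $d_l^j$ with $(l,j)\in H\setminus J$.

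The differential of $\Phi_{IJH}$ at $(\lambda,d)$ is onto. By the implicit function theorem, we can raise the extra coordinate to a small value $\varepsilon\ge0$ and adjust $(\lambda_I,d_J)$ continuously so that $\Phi_H=\gamma_H$ still holds. Positive coordinates stay positive and strict inequalities stay strict, so this is a curve of certificates. By (F2), each $d_i$ keeps its direction along the curve.

The second choice of extra coordinate would change a direction, so $H=J$. The first choice gives, after rescaling back to $d$, a point of $\Lambda$ with $\lambda_l^j>0$. Averaging these points and $\lambda$ gives a positive point of $\Lambda$.

*Step 2: a vertex of $\Lambda$ has exactly one positive multiplier at each source.*

Let $\lambda$ be a vertex with support $I$. By Step 1, it is the unique solution $\lambda'$ of
$$\lambda'=0\ \text{ off }I,\qquad\Phi_J(\lambda',d)=\gamma_J.\tag{6}$$
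Near $(\lambda,d)$, the level set $\Phi_{IJJ}^{-1}(\gamma_J)$ is a manifold of dimension $|I|$, and by Step 1 it consists of certificates. By (F2), each nearby point is a rescaling of some $(\lambda',d)$. Such a $\lambda'$ solves (6), so $\lambda'=\lambda$. The manifold thus lies locally in the $N$-parameter family of rescalings of $(\lambda,d)$, and $|I|\le N$. The claim follows from (F1).

*Step 3: the contradiction.*

The vertices of $\Lambda$ are the tuples of vertices of the $\Lambda^k$. In such a tuple, replace $\lambda^k$ by any vertex of $\Lambda^k$. By Step 2, the old and new vectors are both supported on exactly the sources where all other buyers' multipliers vanish. By uniqueness in (6), they are equal.

So each $\Lambda^k$ has one vertex, and $\Lambda$ is a single point. It has $N$ positive coordinates by Step 2 and $NM$ by Step 1. This contradicts $M\ge2$. ∎

With $\gamma\ge0$ and all multipliers equal to 1, (3) is the Leontief system $d=Ad+\gamma$ of [1]. That system therefore does govern the equilibria in which every buyer pays every source a positive expected amount.

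The other equilibria can be arbitrarily wasteful. The social loss of [1] is $\sum_{i,k}\gamma_i^kv_i+\sum_ie_i$. In case (a), efforts are non-negative, so the variances are bounded. The social loss is then unbounded on $\mathcal E$ whenever $\mathcal E\ne\emptyset$.

In [2], negative effort is ruled out by adding the constraints $D_i\ge\theta_i$. Theorem 1 holds in that game too if $\sum_k(\gamma_i^k)^+>\theta_i$ for all $i$. Each added constraint is another upper bound on $v_i$, so the inequality in (3) survives. With $\lambda\le1$ it gives $D_i\ge\sum_k(\gamma_i^k)^+>\theta_i$ at every equilibrium of either game. By convexity, the two games have the same equilibria.

### B. All possible equilibrium sets

We now describe the markets that Theorem 1 leaves out.

**Theorem 2.** *In every market, $\mathcal E$ is homeomorphic to a locally compact semialgebraic set. Conversely, for every such set $X$ and every $\delta\in(0,1)$, there is a $\delta$-simple market with $\mathcal E$ homeomorphic to $X$. In that market, every source exerts positive effort in every GNE.*

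Thus arbitrarily mild rivalry can produce exactly seven equilibria, or a torus of them.

The construction uses coordinates special to two buyers. Put
$$u_q=\lambda_q^1d_q^2,\qquad w_q=\lambda_q^2d_q^1,\qquad s_q=\gamma_q^1+\sum_{l\ne q}\xi^2_{lq}u_l,\qquad t_q=\gamma_q^2+\sum_{l\ne q}\xi^1_{lq}w_l .$$
Then $s_q$ and $t_q$ are the right sides of (3). Specifying $(\gamma,\xi)$ amounts to specifying these affine forms.

**Lemma 3.** *Every certificate satisfies*
$$u_qw_q=s_q^+t_q^+\qquad(q\in\mathcal S).\tag{7}$$
*Conversely, let $u,w\ge0$ satisfy (7), and suppose each source is of one of two kinds:*

*(i) $s_q>0$, and $w_q>0$ or $u_q=0$;*

*(ii) $t_q>0$ and $u_q=w_q=0$.*

*Then $(u,w)$ comes from a certificate, unique up to rescaling. It is given by $\lambda_q=(1,w_q/s_q)$, $d_q=(s_q,u_q)$ in kind (i), and by $\lambda_q=(0,1)$, $d_q=(0,t_q)$ in kind (ii).*

*Proof.* Condition (3) gives $\lambda_q^1d_q^1=s_q^+$ and $\lambda_q^2d_q^2=t_q^+$. Their product is (7).

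In kind (i), $\lambda_q^1$ must be positive, and scaling it to 1 forces the stated values. These give $\lambda_q^1d_q^1=s_q$ and $\lambda_q^2d_q^2=t_q^+$. If $d_q^2=u_q>0$, then $w_q>0$, so $t_q>0$ and equality holds in (3). In kind (ii), scaling $\lambda_q^2$ to 1 forces the stated values, and (7) gives $s_q\le0$. ∎

**Lemma 4.** *Two-buyer coefficients $(\gamma,\xi)$ arise from a $\delta$-simple market if the following hold.*

- *(R1) For each $k$ and $i$, $\xi^k_{il}=(\omega^k_{il})^2$ for real weights with $\sum_{l\ne i}\omega^k_{il}=1$.*
- *(R2) $\gamma_i^1+\delta\gamma_i^2\ge0$ and $\gamma_i^2+\delta\gamma_i^1\ge0$ for all $i$.*
- *(R3) $\sum_i\gamma_i^1=\sum_i\gamma_i^2=:\Gamma>0$.*

*Proof.* For $\{k,j\}=\{1,2\}$, put $\beta_i^k=(\gamma_i^k+\delta\gamma_i^j)/((1+\delta)\Gamma)$. These numbers are non-negative and sum to 1 over $i$.

Let both buyers weight errors uniformly on the feature space $[0,1]$. Given all the data, buyer $k$ splits $[0,1]$ into cells of lengths $\beta_i^k$ and predicts $y_i$ on cell $i$. Given the data without source $i$, she predicts $\sum_{l\ne i}\omega^k_{il}y_l$. Both rules are linear and unbiased for constants, with error coefficients $\beta^k$ and $\xi^k$. Taking $\eta^1=\eta^2=(1-\delta)/\Gamma$ gives the valuations $\gamma$. ∎

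The next lemma supplies a *core* of four sources that forces chosen quantities to vanish.

**Lemma 5.** *Let $g,h>0$ and $a_q,b_q\ge0$. Suppose that $u,w\ge0$ satisfy (7) and that, for $q\le4$,*
$$s_q=g\,\mathbf 1_{q\le2}+\sum_{l\le4,\ l\ne q}u_l+a_q,\qquad t_q=h\,\mathbf 1_{q\ge3}+\sum_{l\le4,\ l\ne q}w_l+b_q .$$
*Then $u_q=w_q=0$ for $q\le4$, and $a_3=b_1=0$.*

*Proof.* All terms are non-negative. Summing (7) over $q\le4$ and expanding gives
$$\sum_{q\le4}u_qw_q=\sum_{q\le4}s_qt_q\ge\sum_{q\le4}u_qw_q+g(t_1+t_2)+h(s_3+s_4).$$
Hence $t_1=t_2=s_3=s_4=0$, which is enough. ∎

*Proof of Theorem 2.* For the first claim, replace $P_i^k$ by $\pi_i^k=P_i^k(D_i-\theta_i)/e_i$ if $e_i>0$, and by $\pi_i^k=0$ otherwise. On $\mathcal E$ this change is continuous in both directions, since $0\le P_i^k\le e_i^+$ and $0\le\pi_i^k\le(D_i-\theta_i)^+$.

The last two conditions of (4) become $\sum_j\pi_i^j=(D_i-\theta_i)^+$ and $\lambda_i^k(\theta_i-D_i)^+=0$. So Lemma 1 describes a semialgebraic set of triples $(\lambda,\pi,d)$ that is closed in the open region where all $D_i>0$. Since $\lambda$ ranges over a compact cube, the projection to $(\pi,d)$ is also closed in that region. It is therefore locally compact, and it is semialgebraic by (S1).

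The converse takes five steps.

*Step 1: elementary equations.* We show that $X$ is homeomorphic to a bounded set $Y$ defined, over positive reals, by finitely many constraints of the forms
$$z=xy,\qquad z=x+1,\qquad x\le2 .$$
By (S3), we may take $X$ to be the set of $b\in\mathbb R^{n+1}_{\ge0}$ with $\sum_ib_i=1$, with $b_0<1$, and with $\prod_{i\in F}b_i=0$ for every non-face $F$ of $K$.

Put $z_i=2-b_i\in[1,2]$. The inequalities become $z_i\le2$ and $z_0=y+1$ for a new positive variable $y$. Each equation can be written as an equality of two nonzero polynomials in the $z_i$ with non-negative integer coefficients. Give each intermediate sum and product its own variable, and encode as follows:

- the constant 1 is a variable $o$ with $o=o\cdot o$;
- an equality $z=z'$ is $z=z'\cdot o$;
- a sum $z=x+y$ is the system $x=ry$, $r'=r+1$, $z=r'y$.

Every new variable is a continuous function of $(z_0,\dots,z_n)\in[1,2]^{n+1}$. So $Y$ is bounded and homeomorphic to $X$. Fix $L\ge2/\delta$ strictly larger than every coordinate of every point of $Y$.

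*Step 2: the market.* Sources $1,\dots,4$ form the core of Lemma 5. Every other source is a gate or a check.

- For affine forms $U$ in $u$ and $W$ in $w$, a *gate* $G(U,W)$ is a new source with $s=U/L$ and $t=LW$. Its equation (7) is $uw=U^+W^+$.
- A *check* for $u_p\le\kappa$, where $\kappa\in\{1,2\}$, is a new source with $s=u_p-\kappa$ and $t=L$. A check for $w_p\le1$ has $s=L$ and $t=w_p-1$.

For each variable $x$, create a gate $G(1,1)$, and denote its $u$ by $x$ and its $w$ by $\bar x$. For each bound $x\le2$, create a check. Split each equation into two inequalities, and assign four forms to each inequality.

| Inequality | $U$ | $W$ | $U'$ | $W'$ |
|---|---|---|---|---|
| $xy\le z$ | $x$ | $1$ | $y$ | $\bar z$ |
| $z\le xy$ | $z$ | $\bar x$ | $1$ | $\bar y$ |
| $x+1\le z$ | $x+1$ | $\bar z$ | $1$ | $1$ |
| $z\le x+1$ | $z-1$ | $1+\bar x$ | $1$ | $\bar z$ |

When bars denote reciprocals, each inequality is equivalent to $U^+WU'W'\le1$, and the cases of equality agree. For each inequality, create the gates
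$$p=G(U,W),\qquad p'=G(U',W'),\qquad p''=G(u_p,w_{p'}),$$
and checks that $w_p$, $u_{p'}$, $u_{p''}$ and $w_{p''}$ are at most 1.

In the core, let $a_3$ be the sum of the $u$'s of all checks, and let $b_1$ be the sum of their $w$'s. For each gate $p$, let $m_p$ be the sum of the square roots of the coefficients with which $u_p$ has appeared so far, and include $(1-m_p)^2u_p$ in $a_1$. Treat $w_p$ in the same way, using $b_3$. The other $a_q,b_q$ are zero.

Condition (R1) now holds. Each gate puts its remaining weight on a core source, each check uses a single weight 1, and each core source uses the weights $1,1,-1$. Every negative valuation is at least $-2$ and is paired with the valuation $L$, so (R2) holds. Choose $g,h\ge1$ to satisfy (R3). By Lemma 4, the market is $\delta$-simple.

*Step 3: certificates give points of $Y$.* By Lemma 5, $u=w=0$ on the core and on every check. At a check, (7) then says exactly that the checked inequality holds. At the gate of a variable, (7) gives $x>0$ and $\bar x=1/x$. For each inequality of the table,
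$$U^+WU'W'=u_pw_pu_{p'}w_{p'}=w_pu_{p'}u_{p''}w_{p''}\le1 .$$
So the variables form a point of $Y$, and each of these products equals 1. Each of the four factors on the right is at most 1, so
$$w_p=u_{p'}=u_{p''}=w_{p''}=1,\qquad u_p=UW,\qquad w_{p'}=U'W'.\tag{8}$$
Thus the point of $Y$ determines all of $(u,w)$.

*Step 4: points of $Y$ give certificates.* Given a point of $Y$, define $(u,w)$ as in Step 3. Then (7) holds. Gates, checks on $w$, and sources 1 and 2 are of kind (i). Checks on $u$ and sources 3 and 4 are of kind (ii). Lemma 3 gives a certificate that is unique up to rescaling and depends continuously on the point. Lemma 2 fixes the rescaling, also continuously.

*Step 5: the payments are determined.* At the core and the checks, exactly one multiplier is positive. At a gate, $\lambda^1/\lambda^2=s/w$. For the gate of a variable $x$, this ratio is $x/L$. By (8), the ratios at $p,p',p''$ are $1/L$ times the entries of $(U,\,1/W',\,UW)$. In the four rows of the table, that triple equals
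$$(x,z,x),\qquad(z,y,y),\qquad(z,1,1),\qquad(x,z,z).$$
So $\lambda^1<\lambda^2$ at every gate.

At each source, then, one fixed buyer has the strictly larger multiplier. By (4), she pays $e_i^+$ and the other buyer pays nothing. We obtain a continuous map from $Y$ onto $\mathcal E$. It has a continuous inverse, because $x=d_q^2/(Ld_q^1)$ at the gate $q$ of the variable $x$.

Finally, every GNE has $D_q\ge s_q^++t_q^+$, by (3) and $\lambda\le1$. This bound is at least 1 at the core and the checks. At a gate, the second argument is either at least 1 or the reciprocal of a variable, so $t_q>1$. Hence $D_q>\theta_q=1/2$, and all efforts are positive. ∎

### C. Deciding whether an equilibrium exists

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. Solvability of a system of *strict* polynomial inequalities with integer coefficients is $\exists\mathbb R$-complete [10], [11, Prop. 3.5].

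**Theorem 3.** *Given rational $\gamma$ and $\xi\ge0$, deciding whether a GNE exists is $\exists\mathbb R$-complete. For each fixed $\delta\in(0,1)$, it is $\exists\mathbb R$-hard already for $\delta$-simple markets with $\gamma_i^1>0$ for all $i$.*

These markets satisfy Theorem 1(a), so the hardness does not come from failures of the dichotomy.

*Proof.* By Lemma 2, existence is the solvability of the polynomial conditions in Definition 2. This proves membership. For hardness, start from a system of strict polynomial inequalities.

*Step 1: elementary inequalities.* Write each unknown as a difference of two positive unknowns. Evaluate the polynomials one operation at a time, carrying each value as a difference of two positive numbers. For this use $1=(1+1)-1$ and
$$(a-b)(a'-b')=(aa'+bb')-(ab'+a'b).$$
The system becomes a list of inequalities $Z<Z'$ between nodes of a polynomial-size circuit that uses only $+$, $\times$, the constant 1 and positive inputs.

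Give each internal node $Z=Z_1\circ Z_2$ two positive variables, subject to
$$Z^\uparrow>Z_1^\uparrow\circ Z_2^\uparrow,\qquad Z^\downarrow<Z_1^\downarrow\circ Z_2^\downarrow .$$
At a leaf, both symbols denote the leaf. Replace $Z<Z'$ by $Z^\uparrow\cdot1<Z'^\downarrow$. Any solution has $Z^\downarrow\le Z\le Z^\uparrow$, and the new variables can be taken arbitrarily close to the true values. So solvability is unchanged.

Finally, $x+y<z$ holds if and only if $x<ry$, $r+1<r'$ and $r'y<z$ for some $r,r'>0$. The same is true with all four inequalities reversed. We are left with four types of inequality over positive variables and the constant 1. To each we assign three forms, with the convention $\bar1=1$.

| Inequality | $W_1$ | $W_2$ | $W_3$ |
|---|---|---|---|
| $xy<z$ | $x$ | $y$ | $\bar z$ |
| $z<xy$ | $z$ | $\bar x$ | $\bar y$ |
| $x+1<z$ | $x+1$ | $\bar z$ | $1$ |
| $z<x+1$ | $z-1$ | $\bar x$ | $1$ |

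The system is solvable if and only if there are positive numbers $x,\bar x$ with
$$x\bar x>1\ \text{ for each variable},\qquad W_1^+W_2W_3<1\ \text{ for each inequality}.\tag{9}$$
One direction follows from monotonicity in the barred variables. For the other, take each $\bar x$ slightly above $1/x$.

*Step 2: the market.* Let $g=\lceil2/\delta\rceil$. For affine forms $W,W'$ in $w$, a *pair* $\Pi(W,W')$ consists of two new sources $q,q'$ with
$$s_q=g+u_{q'},\qquad s_{q'}=g+u_q,\qquad t_q=W,\qquad t_{q'}=W'.$$
Pairs have two properties.

- **(P1)** If (7) holds and $W,W'>0$, then $w_qw_{q'}>WW'$. This follows by multiplying the two equations.
- **(P2)** If $w_q,w_{q'}>0$ and $w_qw_{q'}>W^+W'^+$, then (7) has a solution $u_q,u_{q'}\ge0$. Indeed, with $a=W^+/w_q$ and $a'=W'^+/w_{q'}$, take $u_q=ga(1+a')/(1-aa')$ and define $u_{q'}$ symmetrically.

A *cap* on $w_p$ is a pair $q,q'$ with $W=w_p-1+w_{q'}$ and $W'=w_q$. If $w_p\le1$, setting $u=w=0$ on the cap solves its equations. If $w_p>1$, they have no solution. In that case $W>w_{q'}\ge0$, so (7) gives $w_q>0$, and (P1) gives $w_qw_{q'}>Ww_q>w_{q'}w_q$.

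For each variable $x$, create a pair $\Pi(1,1)$ and denote its two $w$'s by $x$ and $\bar x$. For each inequality, create $(q,q')=\Pi(W_1,W_2)$ and $(p,p')=\Pi(w_q,W_3)$, and put caps on $w_{q'}$, $w_p$ and $w_{p'}$.

To secure (R1), add a *pool* of three sources. Each pool source $i$ has
$$s_i=g+\tfrac14\sum_lu_l,\qquad t_i=h+\tfrac14\sum_lw_l,$$
where $l$ runs over the other two pool sources. If $w_q$, for $q$ outside the pool, has appeared in $n_q$ forms, add $(1-n_q)^2w_q$ to $t$ at the first pool source. All its earlier coefficients equal 1, and each $u_q$ outside the pool appears exactly once, with coefficient 1. So (R1) holds.

Every $\gamma_i^1$ equals $g$, and $\gamma_i^2\in\{-1,0,1,2\}$ outside the pool. Hence (R3) determines a rational $h>0$, and (R2) holds. The market is $\delta$-simple and is built in polynomial time.

*Step 3: equivalence.* Suppose a certificate exists. By (P1), $x\bar x>1$ for each variable. Consider an inequality. If $W_1\le0$, its condition in (9) is trivial. Otherwise (P1) and the caps give
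$$W_1W_2<w_qw_{q'}\le w_q,\qquad w_qW_3<w_pw_{p'}\le1 .$$
So (9) holds.

Conversely, suppose (9) holds. For each inequality, set $w_{q'}=w_p=w_{p'}=1$ and choose $w_q$ strictly between $W_1^+W_2$ and $1/W_3$. Set $u=w=0$ on the caps, and obtain $u$ on the other pairs from (P2).

On the pool, impose $u_i=t_i$ and $w_i=s_i$, which implies (7). This linear fixed-point system has positive constants and a non-negative matrix with row sums $1/2$, so it has a positive solution. Every source is now of kind (i), and Lemmas 3 and 2 give a GNE. ∎

## IV. Example: Two firms and four sources

Take two buyers and four sources with $\sigma_i(e)=\exp(-e)$. Each buyer predicts a reading from the other three with weights $1,1,-1$, so $\xi^k_{il}=1$ for all $l\ne i$. Let
$$\gamma^1=(1,1,\varepsilon,\varepsilon),\qquad\gamma^2=(\varepsilon,\varepsilon,1,1),\qquad-1<\varepsilon<1 .$$
For $\varepsilon\le0$, this is the market in which the first firm averages $y_1,y_2$, the second averages $y_3,y_4$, the rivalry is $-\varepsilon$, and $\eta^1=\eta^2=1/4$. The matrix $A$ of [1] has spectral radius 3 for every $\varepsilon$, so the spectral test would predict no equilibrium.

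**If $\varepsilon>0$, there is no GNE.** Lemma 5 applies with $a_3=a_4=b_1=b_2=\varepsilon$, and it would force $\varepsilon=0$.

**If $\varepsilon=0$, there is exactly one GNE.** Lemma 5 gives $u=w=0$, and Lemmas 1–3 then give a single profile. Each firm offers $d=1$ and $c=2+\tfrac12\ln2$ to its own two sources, and nothing to the other two. It is easy to confirm that this is an equilibrium: the first firm's cost is at least $\sum_{i\le2}(v_i+e_i)$ after any feasible deviation, and her contract attains the minimum of this bound.

Here every valuation is non-negative. So this market is a counterexample to Theorem 1 of [1] as stated, and strict positivity in our Theorem 1(a) cannot be relaxed to non-negativity.

**If $\varepsilon<0$, there is a continuum of GNE.** For each $T\in[0,|\varepsilon|]$, take
$$d^1=(1+T,\,1,\,0,\,0),\qquad d^2=(0,\,T,\,1+|\varepsilon|,\,1+|\varepsilon|),$$
$$\lambda^1=(1,\,1,\,0,\,0),\qquad\lambda^2=\Big(\frac{|\varepsilon|}{1+T},\,0,\,1,\,1\Big).$$
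Substitution verifies (3), and (4) holds when each firm pays for its own two sources.

Existence therefore depends on the valuations as well as on $\xi$. In this market, stronger rivalry creates equilibria.

## V. Closing remarks

The alternative between no equilibrium and infinitely many needs only one buyer who strictly values every source, and for almost all valuations it needs no sign condition. In the remaining markets, the only topological restriction on the equilibrium set is that it be homeomorphic to a locally compact semialgebraic set. Even where the alternative holds, telling its two sides apart is as hard as solving real polynomial systems.

Our constructions use estimators with specially chosen weights. We do not know whether Theorems 2 and 3 hold when every buyer uses ordinary least squares. Upper bounds on effort, as in [2], and non-separable estimators are also left open.
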